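# How many gradient steps does generalization take? A sharp logarithmic limit in the random feature model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodin and Macris computed the test error of the random feature model along gradient flow. We ask how much any other first-order training rule can improve on it, allowing all adaptive and randomized algorithms that make $k$ forward and $k$ backward passes through the feature matrix. We first take identity activation, noiseless labels, and sample size and width both equal to the input dimension $d$. The interpolating solution then has zero test error. Yet for $k$ up to a small power of $d$, the best test error after $k$ steps is, up to a vanishing correction, an explicit rational number $R_k\sim\pi/(\sqrt3\log k)$. Reaching a small test error $\varepsilon$ takes $\min\{e^{\Theta(1/\varepsilon)},\Theta(d)\}$ steps. We then show that this is the worst case of the Gaussian equivalent model, with nonlinearity and noise. Over any compact parameter box around this point, the largest asymptotic gap between the best $k$-step method and infinitely long training with the best ridge penalty is $(\pi/\sqrt3+o(1))/\log k$.

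## 1 Introduction

The random feature (RF) model is one of the few settings where generalization can be computed exactly. Mei and Montanari [2] found the test error of its ridge estimator when the sample size $n$, the width $N$ and the dimension $d$ grow proportionally. Their formula has a nonlinear spike at $n=N$ and, for nearly linear activations, a linear spike at $n=d$ [3]. Bodin and Macris [1] added the time axis. Assuming concentration and Gaussian equivalence, they solved gradient flow and observed that the two spikes form at different times. They also saw that the test error can keep falling long after the training error has settled. One would like to know whether such delays belong to gradient flow, or whether every training rule must suffer them.

The closest lower bounds concern optimization. For quadratic problems, arbitrary matrix-vector algorithms cannot do much better than Krylov methods [4, 5, 6, 7]. Average-case rates for the residual and for the distance to the minimizer follow from orthogonal polynomials [8, 9]. On the statistical side, [10] bounds the error of first-order methods for designs with independent entries, and [11, 12] characterize optimal spectral filters when computation is unrestricted. Lu, Goodhill and Hu [13] minimize the test error over a Krylov space. They prove geometric convergence in its dimension when the optimal filter is analytic near the spectrum. We know of no earlier result that gives the optimal test error of the RF model under a budget of gradient steps.

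We find that the cost can be exponential, even without noise or misspecification. This happens at the *critical point* where the two spikes merge: $n=N=d$, with identity activation and noiseless labels. The contributions, stated in Sect. 3, are the following.

**a.** At the critical point we compute the *exact optimal test error* $R_k$ over all $k$-step methods, for $k$ up to a small power of $d$. It decays like $\pi/(\sqrt3\log k)$ (Result 3.1).

**b.** At the same point, a lower bound of order $1/\log d$ *persists up to $d/4$ steps*, although $d$ steps give zero error. This determines the order of the step complexity in both regimes (Result 3.2).

**c.** In the Gaussian equivalent model, on compact parameter boxes around the critical point, $\pi/(\sqrt3\log k)$ is the *exact worst-case gap* to the best infinite-time solution of [1]. For each $k$, the gap is nearly attained on an open set of noisy and nonlinear models (Result 3.3).

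The proofs start by treating the label as one more random feature. For small $k$ we reduce adaptive algorithms to block Krylov methods, following an idea of [6]. We solve the resulting extremal problem with hypergeometric series that appear in work of Gessel and Xin [14]. For large $k$ we bound the Fisher information of a product of Gaussian matrices, using Malliavin's integration by parts [15], and combine this with the Wishart conditioning argument of [5]. The uniform upper bound comes from averaging ridge estimators over many scales. Complete proofs are in the appendices.

## 2 Random feature model

### 2.1 Model description

**Data and network.** We use the model of [1]. The matrices $X\in\mathbb R^{n\times d}$, $\Theta\in\mathbb R^{N\times d}$ and the vector $\beta\in\mathbb R^d$ have independent standard Gaussian entries. Labels and features are
$$Y=d^{-1/2}X\beta+\xi,\qquad \xi\sim\mathcal N(0,s^2I_n),\qquad Z=\sigma(d^{-1/2}X\Theta^T).$$
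We absorb the factor $N^{-1/2}$ of [1] into the weights $a\in\mathbb R^N$. The test error is $\mathcal H(a)=\mathbb E_0(y_0-z_0^Ta)^2$, where $\mathbb E_0$ averages over a fresh sample. Gradient flow with penalty $\lambda>0$ converges to
$$a_\infty(\lambda)=(Z^TZ+\lambda n)^{-1}Z^TY.$$

**Training rules.** We compare this with the following class.

**Definition 2.1.** A *$k$-step method* knows $Y$ and the scalar parameters, and may use private randomness. In each of $k$ steps it chooses $u\in\mathbb R^N$ and receives $Zu$, then chooses $u'\in\mathbb R^n$ and receives $Z^Tu'$. Finally it outputs $a\in\mathbb R^N$. All choices are arbitrary measurable functions of the past.

The class contains gradient descent with any loss, initialization, schedule, momentum or averaging. It also contains conjugate gradients and Adam. A minibatch update counts as one step. The method has no separate access to $X$ or $\Theta$.

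### 2.2 The label as one more feature

Let $\sigma=\mathrm{id}$ and $s=0$. Append the row $\beta^T$ to $\Theta$ to form $\tilde\Theta$, and put
$$W=d^{-1/2}[Z,Y]=d^{-1}X\tilde\Theta^T,\qquad S=W^TW,\qquad \Sigma=d^{-1}\tilde\Theta\tilde\Theta^T.$$
Let $e$ be the last basis vector of $\mathbb R^{N+1}$, and let $v=(-a,1)$. Then
$$\mathcal H(a)=v^T\Sigma v,\qquad \langle v,e\rangle=1.\tag{1}$$
A $k$-step method is thus an algorithm that receives $We$ and then alternates $k$ products with $W$ and $k$ products with $W^T$.

The *critical point* is the case $n=N=d$. There $Z^{-1}Y=\Theta^{-T}\beta$ has zero test error.

### 2.3 High-dimensional framework

For a nonlinear activation, the formulas of [1] are those of the *Gaussian equivalent model*
$$Z=\mu\, d^{-1/2}X\Theta^T+\nu\,\Omega,\qquad n/d\to\phi,\quad N/d\to\psi .$$
Here $\Omega$ is an independent standard Gaussian matrix, and the test sample is a fresh row. We assume $\mu\neq0$ and rescale to $\mu=1$. For $\nu=0$ this is exactly the model with $\sigma=\mathrm{id}$. Define
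$$E_k=\inf\ \limsup_{d\to\infty}\mathbb E\,\mathcal H(a),\qquad E_{\rm ridge}=\inf_{\lambda>0}\ \lim_{d\to\infty}\mathbb E\,\mathcal H(a_\infty(\lambda)),$$
where the first infimum is over sequences of $k$-step methods.

## 3 Results and insights

### 3.1 Main results

Write $(x)_j=\Gamma(x+j)/\Gamma(x)$, and set
$$R_k=\Big(\sum_{j=0}^k r_j\Big)^{-1},\qquad r_j=\frac{4j+3}{3}\cdot\frac{(4/3)_j\,(5/3)_j\,(1/2)_j^2}{(5/6)_j\,(7/6)_j\,(2)_j^2}.$$
The first values are $R_0=1$, $R_1=3/4$, $R_2=13/20$ and $R_3=323/545$. We will show that
$$R_k^{-1}=\frac{\sqrt3}{\pi}\log k+O(1),\qquad R_k^{-1}\le1+\frac{\sqrt3}{\pi}\log(k+1).\tag{2}$$
In Results 3.1 and 3.2, $c,C,d_0,\varepsilon_0$ are positive absolute constants.

**Result 3.1 (exact optimum).** *At the critical point, let $d\ge d_0$ and $1\le k\le d^c$.*

1. *Every $k$-step method has $\mathcal H(a)\ge R_k-d^{-c}$ with probability at least $1-d^{-c}$.*
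2. *An explicit $k$-step method has $\mathcal H(a)\le R_k+d^{-c}$ with probability at least $1-d^{-c}$.*

**Result 3.2 (step complexity).** *At the critical point, let $d\ge d_0$. Every $k$-step method with $k\le d/4$ satisfies*
$$\mathbb P\big(\mathcal H(a)\le\varepsilon/\log d\big)\le C\varepsilon^{1/4}\qquad\text{for all }\varepsilon>0.\tag{3}$$
*Let $k^*$ be the least number of steps with which $\mathcal H(a)\le\varepsilon$ can be achieved with probability at least $1/2$. For $0<\varepsilon\le\varepsilon_0$,*
$$\min\{d/4,\ e^{c/\varepsilon}\}\le k^*\le\min\{d,\ e^{C/\varepsilon}\}.\tag{4}$$
*Moreover, $\log k^*=\pi/(\sqrt3\,\varepsilon)+O(1)$ once $d$ is large enough in terms of $\varepsilon$.*

**Result 3.3 (worst case of the model).** *In the Gaussian equivalent model, fix $L>1$. Let $\mathcal B_L$ be the box $\phi,\psi\in[1/L,L]$, $\nu,s\in[0,L]$. As $k\to\infty$,*
$$R_k\ \le\ \sup_{\mathcal B_L}\,(E_k-E_{\rm ridge})\ \le\ \frac{\pi}{\sqrt3\log k}+O_L\Big(\frac{\log\log k}{\log^2k}\Big).$$
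*For each $k\ge1$ and $\varepsilon>0$ there is also a nonempty open set of parameters, with $\nu,s>0$, on which $E_k\ge R_k-\varepsilon$ and $E_{\rm ridge}\le\varepsilon$.*

### 3.2 Insights and illustrations of results

*The constants matter.* By (2), $R_{1000}>0.2$ and $R_{10^7}>0.1$. At the critical point, in large enough dimension, ten million optimal steps leave more than a tenth of the label variance unexplained.

*The training error hides the obstruction.* At the critical point, write $\lambda=b^3/(1-b)$ with $0<b<1$. The ridge estimator has limiting test error $1/(3-2b)$ and mean squared training residual $b^2/(3-2b)$ (see [2] or Appendix E). With $k$ steps one can reach $b=k^{-2/3+o(1)}$. The training error can therefore be made to fall like $k^{-4/3+o(1)}$, while the test error of every method stays above $R_k$.

*Averaging across scales attains the sharp rate.* Each of these ridge estimators has test error above $1/3$. For small $b_1,b_2$, however, the covariance of their test residuals is close to $b_1b_2/(b_1^2+b_1b_2+b_2^2)$. Errors at distant scales are thus almost uncorrelated. A budget of $k$ steps gives access to order $\log k$ scales, and their uniform average attains the constant $\pi/\sqrt3$.

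*Both coincidences are needed.* Suppose $\nu=s=0$ and $\phi,\psi\ge1$ are fixed and not both equal to $1$. Formula (14) below then gives a test error that decays as a power of $k$.

## 4 Sketch of proofs and analytical derivations

### 4.1 Reduction to an extremal problem

Let
$$T(\zeta)=\sum_{m\ge0}\frac1{2m+1}\binom{3m}{m}\zeta^{-m},\qquad\text{so that}\qquad T^3=\zeta(T-1).$$
The functions $T/\zeta$ and $T^2/\zeta$ are the transforms $\int(\zeta-x)^{-1}$ of two probability densities $\rho$ and $\tau$ on $[0,27/4]$. These are a Fuss–Catalan law and a Raney law [16]. We write $\rho(f)$ and $\tau(f)$ for integrals against them.

At the critical point,
$$d^{-1}\operatorname{tr}f(S)\approx\rho(f),\qquad d^{-1}\operatorname{tr}\Sigma f(S)\approx\tau(f).$$
By rotation invariance, the only useful part of the output $v$ is $h(S)e$ for a polynomial $h$ of degree at most $k$. Problem (1) then becomes the minimization of $\tau(h^2)$ subject to $\rho(h)=1$. Appendices A and B justify this reduction. Appendix C solves the extremal problem:
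$$\max_{\deg h\le k}\ \frac{\rho(h)^2}{\tau(h^2)}=\frac1{R_k}.\tag{5}$$

### 4.2 Four hidden dimensions

When $k$ is comparable to $d$, we raise the input dimension to $d+4$ and keep $n=N=d$. In that model, even an algorithm that sees all of $Z$ has test error of order at least $1/\log d$. The logarithm comes from summing the inverse singular values of a nearly square Gaussian matrix. An algorithm with $d/4$ steps cannot reliably tell the two models apart, even if it is told its own test error. This gives (3) (Appendix D).

### 4.3 A dichotomy for all parameters

Let $\bar\lambda$ be the smallest penalty whose ridge estimator can be approximated in $k$ steps. If the ridge path has nearly converged at $\bar\lambda$, smaller penalties gain almost nothing. Otherwise it passes through order $\log k$ weakly correlated scales, and we average over them. The covariance between scales is, to leading order, at most its value at the critical point (Appendix E).

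## 5 Conclusion

Near the meeting point of the two spikes, slow generalization is a property of the learning problem, and no first-order rule removes it. Two questions remain open. Our lower bound has the right order up to $k=d/4$, but we obtain the sharp constant only for $k\le d^c$. Also, Result 3.3 is a theorem about the Gaussian equivalent model. We do not prove that arbitrary queries to a nonlinear feature matrix obey the same lower bound.

## A Resolvent identities

Constants $c,C$ may change from line to line.

Consider the Gaussian equivalent model with $n/d$, $N/d$ and $\nu$ bounded. Let $\ell$ lie in a bounded subset of $\mathbb C\setminus(-\infty,0]$, and put $\eta=\min\{1,\operatorname{dist}(\ell,(-\infty,0])\}$. Define
$$G=(ZZ^T/d+\ell)^{-1},\qquad G'=(Z^TZ/d+\ell)^{-1},\qquad F=GZ/d,$$
$$q=\frac\ell d\operatorname{tr}G,\qquad p=\frac\ell d\operatorname{tr}G',\qquad D=\frac1d\operatorname{tr}Z^TF=\frac nd-q=\frac Nd-p,$$
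$$\gamma=d^{-3/2}\operatorname{tr}\Theta X^TF,\qquad u_X=d^{-2}\operatorname{tr}X^TGX,\qquad u_\Theta=d^{-2}\operatorname{tr}\Theta^TG'\Theta .$$

**Lemma A.1.** *These six scalars have standard deviation $O(\eta^{-C}/d)$. Up to errors of the same order, their expectations satisfy*
$$D=\gamma+\nu^2\frac{pq}{\ell},\qquad\gamma=q\,u_\Theta,\qquad u_X=\frac{q(1-\gamma)}\ell,\qquad u_\Theta=\frac{p(1-\gamma)}\ell.\tag{6}$$

*Proof.* Each scalar is a normalized trace of one resolvent times a polynomial in $X/\sqrt d$, $\Theta/\sqrt d$, $\Omega/\sqrt d$ and their transposes. The operator norms of these matrices have bounded moments. The gradient in the standard Gaussian entries therefore has $L^2$ norm $O(\eta^{-2}/d)$. The Gaussian Poincaré inequality gives the first claim.

For the second, integrate by parts using
$$\delta F=\tfrac\ell d\,G\,\delta Z\,G'-F\,\delta Z^TF,\qquad\delta G=-G\,\delta Z\,F^T-F\,\delta Z^TG.$$
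In each formula the first term produces a product of two traces. The second produces a single trace, and contributes $O(\eta^{-2}/d)$. Up to this error:

- integrating $\Omega$ in $D-\gamma=\frac\nu d\operatorname{tr}\Omega^TF$ gives $\nu^2\mathbb E[pq]/\ell$;
- integrating $X$ in $\gamma$ gives $\mathbb E[q\,u_\Theta]$;
- integrating the first $X$ in $u_X$ gives $\mathbb E[q(1-\gamma)]/\ell$.

The identity for $u_\Theta$ is symmetric. The variance bounds let us factor the expectations. ∎

## B Proof of Result 3.1

### B.1 Traces of polynomials

Let $\|f\|_\infty$ be the supremum norm on $[0,27/4]$.

**Lemma B.1.** *At the critical point, let $1\le k\le d^c$. With probability $1-O(d^{-c})$ we have $\|\Sigma\|\le C$ and $\|S\|\le 27/4+k^{-2}/2$, and every polynomial $f$ of degree at most $2k+1$ satisfies*
$$|d^{-1}\operatorname{tr}f(S)-\rho(f)|+|d^{-1}\operatorname{tr}\Sigma f(S)-\tau(f)|\le Ck^Cd^{-c}\|f\|_\infty .$$

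*Proof.* The bound on $\|\Sigma\|$ is standard.

*The spectral edge.* Let a matrix $M$ and vectors $g,h$ have independent $\mathcal N(0,1/d)$ entries. For a compact set $\mathcal T$, the Slepian–Gordon comparison [17] gives
$$\mathbb E\sup_{t\in\mathcal T}\|Mt\|\le\mathbb E\sup_{t\in\mathcal T}\big(\|g\|\|t\|+\langle h,t\rangle\big).$$
Put $A=\tilde\Theta^T/\sqrt d$, and note that
$$\sup_{\|v\|=1}\big(\|Av\|+\langle h,Av\rangle\big)=\sup_{\|y-h\|\le1}\|A^Ty\|.$$
Apply the comparison first to $X/\sqrt d$ and then to $A^T$. This gives
$$\mathbb E\|W\|\le\mathbb E\sup_{\|y-h\|\le1}\big(\|y\|+\langle h',y\rangle\big)+O(d^{-1/2}),$$
where $h'$ is an independent copy of $h$. The pair $(h,h')$ is within $O(d^{-1/2})$ of an orthonormal pair in $L^2$. For an orthonormal pair the supremum is $\max_\theta2\cos\theta\,(1+\sin\theta)=\sqrt{27/4}$. The Poincaré inequality gives $\operatorname{Var}\|W\|=O(1/d)$. Hence $\|S\|\le27/4+d^{-1/4}$ with probability $1-O(d^{-1/2})$.

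*The transforms.* Apply Lemma A.1 with $\tilde\Theta$ in place of $\Theta$, with $\nu=0$ and $\ell=-\zeta$. Choose $c_1\le1/20$ small enough, and put $\eta_1=d^{-c_1}$. For bounded $\zeta$ with $|\operatorname{Im}\zeta|\ge\eta_1$, the expectation $\bar p$ of $\frac\zeta d\operatorname{tr}(\zeta-S)^{-1}$ satisfies
$$\bar p^3-\zeta(\bar p-1)=O(d^{-3/4}),\qquad\mathbb E\,d^{-1}\operatorname{tr}\Sigma(\zeta-S)^{-1}=\bar p^2/\zeta+O(d^{-3/4}).$$
So $\bar p$ lies within $O(d^{-1/4})$ of a root of the cubic. The roots are bounded and the discriminant is $\zeta^2(4\zeta-27)$, so they are at least $c\eta_1^{3/2}\gg d^{-1/4}$ apart.

When $|\operatorname{Im}\zeta|$ is a large constant, $\bar p$ is close to $1$, and the nearby root is $T$. By continuity along vertical lines, it is $T$ throughout. Both random transforms are therefore within $O(d^{-1/5})$ of their limits in $L^1$.

*Polynomials.* Use Cauchy's formula on the contour at distance $k^{-2}$ from $[0,27/4]$. On it, $|f|\le C\|f\|_\infty$ by Bernstein's growth inequality. On the event where the norm bounds hold, all the transforms are $O(k^2)$ on the contour. The part with $|\operatorname{Im}\zeta|<\eta_1$ thus contributes $O(k^2\eta_1)\|f\|_\infty$. On the rest, apply Markov's inequality to the integrated error of the transforms. This error does not depend on $f$. ∎

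We also need that, for $\deg h\le k$,
$$\min\{\tau(h^2),\tau(xh^2)\}\ge ck^{-C}\|h\|_\infty^2.\tag{7}$$
To see this, write $x=w^3/(1+w)$ with $0<w<3$. The roots of the cubic at $\zeta=x$ are $-w$ and $\frac w2\big(1\pm i\sqrt{(3-w)/(1+w)}\big)$. By Stieltjes inversion, $\tau$ has density
$$\frac{\sqrt{(3-w)(1+w)}}{2\pi w}\ \ge\ c\sqrt{27/4-x}.$$
By Markov's inequality for polynomials, $|h|\ge\|h\|_\infty/2$ on an interval of length $ck^{-2}$. This proves (7).

### B.2 Removing adaptivity

**Lemma B.2.** *Let $\sigma=\mathrm{id}$ and $s=0$, with any $n,N$. The test error of a $k$-step method has the same law as $v^T\Sigma v$ for a vector of the form*
$$v=\sum_{l=0}^{k+1}h_l(S)g_l+\sum_{l=1}^kf_l(S)W^Tg_l',\qquad\langle v,g_0\rangle=\|g_0\|.\tag{8}$$
*Here $g_l,g'_l$ have independent $\mathcal N(0,1/d)$ entries and are independent of $(X,\tilde\Theta)$. The $h_l,f_l$ are random polynomials of degree at most $k$.*

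*Proof.* Let $O,O'$ be independent Haar orthogonal matrices. Run the method on $(O'^TWO,\ O^T\Sigma O)$, which has the same law as $(W,\Sigma)$. Let $v$ be the image of its output under $O$.

Reveal $O$ and $O'$ only where they are evaluated. Suppose that $O$ has been revealed as a map onto a subspace $V$. Conditionally on $(X,\tilde\Theta)$ and the past, the rest of $O$ is uniform. A new value $Ou$ is then a vector of $V$ plus a multiple of a uniform unit vector of $V^\perp$. Generate this unit vector by projecting a fresh $g_l$ onto $V^\perp$ and normalizing. This adds $g_l$ to $V$. Evaluating $O^T$ at a vector adds that vector to $V$. Treat $O'$ in the same way, with a subspace $V'$ and the vectors $g_l'$.

The first evaluation is $Oe=g_0/\|g_0\|$, which gives the constraint in (8). Afterwards, $V$ gains only fresh Gaussian vectors and vectors of $W^TV'$. Likewise, $V'$ gains only fresh Gaussian vectors and vectors of $WV$. There are $k$ products with $W^T$, so the degrees are at most $k$. ∎

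### B.3 Conclusion of the proof

Let $\delta$ denote any quantity bounded by $Ck^Cd^{-c}$. Condition on $(X,\tilde\Theta)$ in the event of Lemma B.1. Expand $h_l,f_l$ in the Chebyshev basis of $[0,27/4]$, and collect all coefficients in a vector $\mathbf b$.

The basis polynomials have bounded operator norm at $S$. Each bilinear form in the Gaussian vectors that appears in $v^T\Sigma v$ or $\langle v,g_0\rangle$ therefore has variance $O(1/d)$. There are $O(k^4)$ such forms. By Chebyshev's inequality and Lemma B.1, the following hold with probability $1-\delta$, simultaneously for all $\mathbf b$:
$$v^T\Sigma v=Q+O(\delta\|\mathbf b\|^2),\qquad\langle v,g_0\rangle=\rho(h_0)+O(\delta\|\mathbf b\|),\qquad\|g_0\|=1+O(\delta),\tag{9}$$
where
$$Q=\sum_l\tau(h_l^2)+\sum_l\tau(xf_l^2).$$
By (7), $\|\mathbf b\|^2\le Ck^CQ$. By (5), which is proved in Appendix C, $|\rho(h_0)|\le\sqrt{Q/R_k}$. The constraint in (8) now gives $v^T\Sigma v\ge R_k-O(\delta)$. After decreasing $c$, this is part 1.

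For part 2, let $h$ be the maximizer in (5), scaled so that $\rho(h)=1$. Output
$$v=\frac{h(S)e}{e^Th(S)e}.$$
This takes $k$ steps. By rotation invariance we may replace $e$ by $g_0/\|g_0\|$, and (9) gives test error $R_k+O(\delta)$. ∎

**Remark B.3.** Keep $\sigma=\mathrm{id}$ and $s=0$, fix $k$, and let $\phi,\psi$ be general. The quantities $d^{-1}\operatorname{tr}S^m$ and $d^{-1}\operatorname{tr}\Sigma S^m$ converge in probability to polynomials in $(\phi,\psi)$, by Wick's formula. So (9) holds with probability tending to one, with a $\delta$ that tends to zero as $(\phi,\psi)\to(1,1)$. For every $\varepsilon>0$ we therefore have $E_k\ge R_k-\varepsilon$ in a neighborhood of $(1,1)$.

## C Solution of the extremal problem

Let $P_j$ be orthogonal polynomials for $\tau$. By Cauchy–Schwarz, the maximum in (5) is $\sum_{j\le k}\rho(P_j)^2/\tau(P_j^2)$. It is attained at $h=\sum_{j\le k}\rho(P_j)P_j/\tau(P_j^2)$. We show that the $j$-th term of the sum is $r_j$.

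**Differential identities.** Lagrange inversion gives
$$F_0:=\frac T{3-2T}=\sum_m\binom{3m}m\zeta^{-m},\qquad F_1:=TF_0=\sum_m\binom{3m+1}m\zeta^{-m}.$$
Let $\mathcal D=\zeta(4\zeta-27)\,d/d\zeta$. From $\zeta=T^3/(T-1)$ we obtain
$$\mathcal DT=T(2T-3)(T+3)=(2\zeta-9)T+3T^2-2\zeta,$$
$$\mathcal DF_0=-9F_0-3F_1,\qquad\mathcal DF_1=-2\zeta F_0+(2\zeta-18)F_1 .$$
For a polynomial $f$, the number $\rho(f)$ is the coefficient of $\zeta^{-1}$ in $fT/\zeta$. Integrating by parts and using the formula for $\mathcal DT$ gives
$$\rho\big(\mathcal Df+(6x-9)f\big)=-3\tau(f).\tag{10}$$

**Two recurrences.** Put $\omega_m=(27/4)^m(4/3)_m(5/3)_m$. For $j\ge-1$ define
$$\Phi_j=\sum_{m\ge j}\frac{\omega_m\,\zeta^{-m-1}}{(m-j)!\,(5/2)_{m+j}} .$$
Comparing coefficients gives $\Phi_{-1}=F_0/2$ and $\Phi_0=F_1-F_0$.

Fix $j\ge0$. In each series below, divide the coefficient of $\zeta^{-m-1}$, for $m\ge j-1$, by $\omega_m/((m-j+1)!\,(5/2)_{m+j+1})$. The result is a quadratic in $m$.

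| Series | Quadratic |
|---|---|
| $\Phi_{j-1}$ | $(m+j+\frac32)(m+j+\frac52)$ |
| $\Phi_j$ | $(m-j+1)(m+j+\frac52)$ |
| $\Phi_{j+1}$ | $(m-j)(m-j+1)$ |
| $\zeta\Phi_j$ | $\frac{27}4(m+\frac43)(m+\frac53)$ |
| $\frac1{27}(\mathcal D+6\zeta)\Phi_j$ | $(m+1)(m-j+1)(m+j+\frac52)-(m+\frac12)(m+\frac43)(m+\frac53)$ |

The first three quadratics form a basis. Expand the last two in it, by evaluating at $m=j-1$ and $m=-j-\frac52$ and comparing leading coefficients. With
$$\Delta_j=(2j+\tfrac12)(2j+\tfrac32),\qquad\Delta_j'=(2j+\tfrac32)(2j+\tfrac52),$$
$$\alpha_j=\frac{27(j+\frac13)(j+\frac23)}{4\Delta_j},\qquad\alpha'_j=\frac{27(j+\frac56)(j+\frac76)}{4\Delta'_j},$$
$$u_j=(j-\tfrac12)(j+\tfrac13)(j+\tfrac23),\qquad w_j=(j+1)(j-\tfrac16)(j+\tfrac16),$$
we find
$$\zeta\Phi_j=\alpha_j\Phi_{j-1}+(\tfrac{27}4-\alpha_j-\alpha_j')\Phi_j+\alpha_j'\Phi_{j+1},\tag{11}$$
$$\frac{(\mathcal D+6\zeta)\Phi_j}{27}=-\frac{u_j}{\Delta_j}\Phi_{j-1}+\Big(1+\frac{u_j}{\Delta_j}-\frac{w_{j+1}}{\Delta'_j}\Big)\Phi_j+\frac{w_{j+1}}{\Delta_j'}\Phi_{j+1}.\tag{12}$$

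**The orthogonal polynomials.** By (11), $\Phi_j=B_jF_1-P_jF_0$ for polynomials $B_j,P_j$ that obey the same recurrence. We have $P_0=1$, $P_1=\frac47(x-2)$ and $\deg P_j=j$. Since $1/T=1-T^2/\zeta$,
$$\frac{\Phi_j}{F_1}=B_j-P_j+P_j\frac{T^2}\zeta,\qquad\frac{\Phi_j}{F_0}=\zeta B_j\frac T\zeta-P_j.$$
Both expressions are $O(\zeta^{-j-1})$. The first shows that the $P_j$ are orthogonal for $\tau$. The second shows that $\rho(xB_j)=0$ for $j\ge1$. Computing $\tau(xP_jP_{j-1})$ in two ways gives
$$\tau(P_j^2)/\tau(P_{j-1}^2)=\alpha_j/\alpha'_{j-1}.$$

**Their $\rho$-integrals.** The series $F_0,F_1$ are linearly independent over the rational functions, because $T$ is not rational. The coefficient of $F_0$ in $(\mathcal D+6\zeta)\Phi_j$ is
$$-\big(\mathcal DP_j+(6\zeta-9)P_j+2\zeta B_j\big).$$
For $j\ge1$ its $\rho$-integral vanishes, by (10) and the two orthogonality relations. Hence the right side of (12) vanishes when each $\Phi_i$ is replaced by $I_i=\rho(P_i)$.

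The solution of this recurrence with $I_0=1$ and $I_1=-4/7$ is $I_j=-(u_j/w_j)I_{j-1}$. Indeed $u_1/w_1=4/7$, and substitution reduces the recurrence to
$$1+\frac{u_j+w_j}{\Delta_j}=\frac{u_{j+1}+w_{j+1}}{\Delta_j'} .$$
This holds because $u_j+w_j=(2j+\frac12)(j^2+\frac j2-\frac5{18})$.

The terms $I_j^2/\tau(P_j^2)$ therefore start at $1$ and have consecutive ratios
$$\frac{u_j^2\,\alpha'_{j-1}}{w_j^2\,\alpha_j}=\frac{(j-\frac12)^2(j+\frac13)(j+\frac23)(j+\frac34)}{(j+1)^2(j-\frac16)(j+\frac16)(j-\frac14)}=\frac{r_j}{r_{j-1}} .$$
This proves (5).

**Proof of (2).** Stirling's formula and the reflection formula give $r_j=\sqrt3/(\pi j)+O(j^{-2})$. This is the first claim. For $j\ge1$,
$$\frac{(j+\frac12)r_j}{(j-\frac12)r_{j-1}}-1=\frac{(j-1)(36j^2+40j+7)}{144(j+1)^2(j^2-\frac1{36})(j-\frac14)}\ge0 .$$
So $(j+\frac12)r_j$ increases to $\sqrt3/\pi$, and $r_j\le\frac{\sqrt3}\pi\log\frac{j+1}j$. Summing gives the second claim. ∎

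## D Proof of Result 3.2

### D.1 A bound for all estimators in a neighboring model

Let $m=d+1$ and $d'=d+4$. Let $\tilde X,\tilde\Theta\in\mathbb R^{m\times d'}$ be independent standard Gaussian matrices, and put $M=\tilde X\tilde\Theta^T$. The last row of $\tilde X$ plays the role of the test input.

**Lemma D.1.** *Let $v\in\mathbb R^m$, with $v_m=1$, be any function of the first $d$ rows of $M$ and of independent randomness. Then*
$$\mathbb E\,\|\tilde\Theta^Tv\|^{-1}\le C\sqrt{\log d/d}.$$

*Proof.* We may condition on the independent randomness. Put $A=\tilde X\tilde X^T$ and $B=\tilde\Theta\tilde\Theta^T$, with eigenvalues $a_i$ and $b_j$. Write $t_B(x)=\operatorname{tr}(B+x)^{-1}$ for $x>0$, and similarly $t_A$.

*Step 1: Wishart estimates.* Let $Q=(B+x)^{-1}$ and $t=t_B(x)$. Direct differentiation in $\tilde\Theta$ gives
$$\operatorname{div}(Q\tilde\Theta)=d't-t(m-xt)-\operatorname{tr}Q^2B\ge2t+xt^2,$$
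$$\langle\nabla t,Q\tilde\Theta\rangle=-2\operatorname{tr}Q^3B\ge-2t^2.$$
Also $\langle\tilde\Theta,Q\tilde\Theta\rangle\le m$. Gaussian integration by parts for the fields $Q\tilde\Theta$ and $tQ\tilde\Theta$ then gives $2\mathbb Et\le m$ and $x\mathbb Et^3\le m\mathbb Et$. Hence
$$\mathbb Et^3\le(m/x)^{3/2},\qquad\mathbb Et\le\min\{m/2,\sqrt{m/x},\,m/x\}.$$
It follows that
$$\mathbb E\operatorname{tr}A^{-1/2}=\frac1\pi\int_0^\infty\mathbb Et_A(x)\,x^{-1/2}dx\le C\sqrt m\log m.$$
Since $A$ and $B$ are independent,
$$\mathbb E\sum_ia_i\,t_B(a_i)^3\le m^{3/2}\,\mathbb E\operatorname{tr}A^{-1/2}\le Cm^2\log m.\tag{13}$$

*Step 2: moving one entry of $M$.* Let $E=e_me_m^T$. For $\eta>0$, let $U$ solve
$$AU+UB+\eta U=E.$$
Consider the vector field $(\delta\tilde X,\delta\tilde\Theta)=(U\tilde\Theta,\ U^T\tilde X)$. It is smooth, and it and its derivatives grow at most polynomially. Along it, $\delta M=E-\eta U$.

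Work in eigenbases of $A$ and $B$, and put $\Lambda_{ij}=a_i+b_j+\eta$. Then $U_{ij}=E_{ij}/\Lambda_{ij}$. Differentiating the equation for $U$ gives
$$\frac{\partial U_{ij}}{\partial\tilde X_{i\alpha}}=-\frac1{\Lambda_{ij}}\Big(\sum_l\tilde X_{l\alpha}U_{lj}+\tilde X_{i\alpha}U_{ij}\Big).$$
Multiplying by $\tilde\Theta_{j\alpha}$ and summing over $i,j,\alpha$ gives the divergence in $\tilde X$. The divergence in $\tilde\Theta$ is symmetric. For smooth bounded $f$ with bounded gradient, integration by parts yields
$$\mathbb E\langle\nabla f(M),E-\eta U\rangle=\mathbb E\big[f(M)\langle E,\Xi\rangle\big],$$
where, in these eigenbases,
$$\Xi_{ij}=\frac{M_{ij}}{\Lambda_{ij}}\Big(2+\sum_l\frac1{\Lambda_{lj}}+\sum_l\frac1{\Lambda_{il}}+\frac2{\Lambda_{ij}}\Big).$$

The law of $\Xi$ is invariant under left and right rotations, so $\mathbb E\langle E,\Xi\rangle^2=m^{-2}\mathbb E\|\Xi\|_F^2$. We bound this using three facts:

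- given $A$ and $B$, the entry $M_{ij}$ has second moment $a_ib_j/d'$;
- the bracket in $\Xi_{ij}$ is at most $2(1+t_A(b_j)+t_B(a_i))$;
- $\sum_ja_ib_j/\Lambda_{ij}^2\le a_it_B(a_i)$, and symmetrically for the sum over $i$.

Together with (13), they give
$$\mathbb E\langle E,\Xi\rangle^2\le\frac{12}{m^2d'}\Big(m^2+2\,\mathbb E\sum_ia_it_B(a_i)^3\Big)\le\frac{C\log d}d.$$
As $\eta\to0$, we have $\eta U\to0$ almost surely, and $\|\eta U\|_F\le1$. Therefore, in the original coordinates,
$$\mathbb E\,\frac{\partial f}{\partial M_{mm}}\le C\sqrt{\frac{\log d}d}\ \sup|f|.$$

*Step 3: the test residual.* The residual $(Mv)_m$ equals $M_{mm}$ plus a measurable function of the other entries of $M$. Take
$$f=\operatorname{erf}\big((Mv)_m/(\sqrt2\,\delta)\big),\qquad\delta>0.$$
The last inequality applies to this $f$: approximate the measurable function in probability by smooth compactly supported ones, and use bounded convergence.

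Given everything except the test input, the residual is $\mathcal N(0,\|\tilde\Theta^Tv\|^2)$. The left side of the inequality is thus $\sqrt{2/\pi}\ \mathbb E(\|\tilde\Theta^Tv\|^2+\delta^2)^{-1/2}$. Let $\delta\to0$. ∎

### D.2 Transfer to the critical point

Keep $n=N=d$, and let the input dimension be $d'\in\{d,d+4\}$. Stack $X$ and $\tilde\Theta$ into a matrix $H\in\mathbb R^{(2d+1)\times d'}$. Then $W=d^{-1}X\tilde\Theta^T$ and $\Sigma=d^{-1}\tilde\Theta\tilde\Theta^T$ are blocks of $\Gamma/d$, where $\Gamma=HH^T$.

Running the method and then evaluating $v^T\Sigma v$ takes at most $J=2k+2$ adaptive products with $\Gamma$. By Gram–Schmidt and padding, we may take the queries $u_1,\dots,u_J$ to be orthonormal.

We use the conditioning argument of [5]. After $j$ queries,
$$\Gamma=\sum_{i\le j}y_iy_i^T+\Gamma_j,\qquad y_i=\sqrt{x_i}\,u_i+g_i.$$
Given the past, $x_i$ is chi-squared with $d'-i+1$ degrees of freedom, and $g_i$ is an independent standard Gaussian vector of $\{u_1,\dots,u_i\}^\perp$. The remainder $\Gamma_j$ is conditionally Wishart on $\{u_1,\dots,u_j\}^\perp$, with $d'-j$ degrees of freedom. For the induction step, write $\Gamma_{j-1}=H'H'^T$ and rotate the columns of $H'$ so that $H'^Tu_j$ lies on the first axis. The first column is then $y_j$.

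The answer to query $j$ is $\sum_{i\le j}y_i\langle y_i,u_j\rangle$. So in both models the test error is the same function of the $x_i$, of independent Gaussian vectors, and of the private randomness. Only the laws of the $x_i$ differ.

The ratio of the $\chi^2_l$ density to the $\chi^2_{l+4}$ density is $l(l+2)/x^2$. The likelihood ratio therefore has second moment, under $d'=d+4$, equal to
$$\prod_{l=d-J+1}^d\frac{l(l+2)}{(l-2)(l-4)}\le C,$$
since $J\le d/2+2$. By Cauchy–Schwarz, Lemma D.1 and Markov's inequality,
$$\mathbb P_{d}\big(v^T\Sigma v\le\varepsilon/\log d\big)\le C\,\mathbb P_{d+4}\big(v^T\Sigma v\le\varepsilon/\log d\big)^{1/2}\le C\varepsilon^{1/4}.$$
This is (3).

It remains to prove (4). Let $c_0$ be the exponent of Result 3.1. If $k^*\le d^{c_0}$, that result and (2) give $\log k^*\ge c/\varepsilon$. If $d^{c_0}<k^*\le d/4$, then (3) gives $\varepsilon\ge c/\log d\ge cc_0/\log k^*$. This proves the lower bound.

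For the upper bound, $d$ steps reveal all of $Z$. If $d>e^{C/\varepsilon}$ with $C$ large, then some $k\le\min\{d^{c_0},e^{C/\varepsilon}\}$ has $R_k+d^{-c_0}\le\varepsilon$, and Result 3.1 applies. The last claim of Result 3.2 follows directly from Result 3.1 and (2). ∎

## E Proof of Result 3.3

Constants in this appendix may depend on $L$.

### E.1 Covariance of two ridge estimators

Fix $\ell>0$ and take a subsequential limit in (6). We have $p,q>0$, because $\|Z\|^2/d$ stays bounded. Put $\chi=pq/\ell$. Then $\gamma=\chi(1-\gamma)$, so $\gamma=1-b$, where
$$b=\frac1{1+\chi},\qquad D=1-b+\nu^2\chi,\qquad p=\psi-D,\qquad q=\phi-D,\qquad\ell=\frac{pq}\chi .$$
Let $\chi_\infty\in(0,\infty]$ be the supremum of those $\chi$ for which $D<\min\{\phi,\psi\}$, and let $b_\infty=1/(1+\chi_\infty)$. The map $\chi\mapsto\ell$ is a decreasing bijection from $(0,\chi_\infty)$ to $(0,\infty)$. The limit is therefore unique.

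With $\kappa=\phi p/\chi$, we obtain
$$n^{-1}\operatorname{tr}G\to1/\kappa,\qquad n^{-1}\mathbb E\,Y^TGY\to(s^2+b)/\kappa.$$
The function $\kappa$ is concave in $\ell$, as a limit of harmonic means of positive affine functions.

Let $a^\chi=(Z^TZ+\ell d)^{-1}Z^TY$. This is the ridge estimator with $\lambda=\ell d/n$. Append the test sample as row $0$, and mark the enlarged objects with a tilde. The classical leave-one-out identity reads
$$y_0-z_0^Ta^\chi=(\tilde G\tilde Y)_0/\tilde G_{00}.$$
The law of $(\tilde Z,\tilde Y)$ is invariant under left rotations. So $\tilde G_{00}\to1/\kappa$ in probability, and the numerator has bounded moments. Also $1/\tilde G_{00}\le\ell+\|z_0\|^2/d$ has bounded moments.

For two parameters $\chi_1,\chi_2$, the expected product of the test residuals is therefore
$$\kappa_1\kappa_2\,\frac{\mathbb E\,\tilde Y^T\tilde G_1\tilde G_2\tilde Y}{n+1}+o(1).$$
By the resolvent identity, it converges to
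$$K(\chi_1,\chi_2)=\frac{\kappa_1(s^2+b_2)-\kappa_2(s^2+b_1)}{\ell_1-\ell_2}=\phi\,\frac{(s^2+b_1b_2)p_1+(s^2+b_1)\theta}{p_1q_1+\theta(p_1+q_2)},\tag{14}$$
where $\theta=\chi_1(b_1b_2+\nu^2)$. The second form follows from $D_2-D_1=(\chi_2-\chi_1)(b_1b_2+\nu^2)$. It also holds when $\chi_1=\chi_2$, because $\mathbb E\,Y^TGY$ is convex in $\ell$, so its derivative converges too. In particular, $E_{\rm ridge}=\inf_\chi K(\chi,\chi)$.

### E.2 Lower bound

Fix $k$ and $\varepsilon$. By Remark B.3, $E_k\ge R_k-\varepsilon$ when $\nu=s=0$ and $\phi,\psi$ are slightly larger than $1$.

The same bound then holds for all $\nu,s$. Indeed, a method for the linear noiseless model can draw $\Omega$ and $\xi$ privately and simulate any method for the model with $(\nu,s)$. The same weights have test error larger by $\nu^2\|a\|^2+s^2$ in the latter model.

For these $\phi,\psi$ and $\nu=s=0$, formula (14) gives $K(\chi,\chi)\to0$ as $\chi\to\infty$. Fix a large $\chi$. By continuity in the parameters, $E_{\rm ridge}\le\varepsilon$ on a nonempty open subset of $\mathcal B_L$ with $\nu,s>0$. Letting $\varepsilon\to0$ shows that the supremum is at least $R_k$.

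### E.3 Upper bound

Let $k$ be large, and put
$$\delta=\log^{-2}k,\qquad\bar\chi=\min\{\chi_\infty/(1+\delta),\ \delta^2k^{2/3}\}.$$
We have $\chi_\infty\ge c$, and $p,q\ge D(\chi_\infty)-D(\chi)\ge b-b_\infty$. Hence
$$\ell(\bar\chi)\ge c\,\delta^2/\bar\chi^3\ge c\,k^{-2}\log^8k.$$
For $\ell\ge\ell(\bar\chi)$, Chebyshev approximation gives a polynomial $f$ of degree less than $k$ within $O(k^{-2})$ of $(x+\ell)^{-1}$ on $[0,C]$. The vector $f(Z^TZ/d)Z^TY/d$ can be computed in $k$ steps. The event $\|Z\|^2/d>C$ has exponentially small probability and contributes nothing as $d\to\infty$.

Averaging these polynomials does not raise their degree. So *any average of the $a^\chi$ over $\chi\le\bar\chi$ can be computed in $k$ steps*, up to a change of $O(k^{-2})$ in root mean square test error.

Now fix any $\chi_*<\chi_\infty$, and let $K_*=K(\chi_*,\chi_*)$. Since $E_{\rm ridge}\le1+s^2$, we may assume $K_*\le2+s^2$. It suffices to find such an average whose error exceeds $K_*$ by at most the claimed amount.

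*Case 1: $\chi_*\le\bar\chi$.* Use $a^{\chi_*}$.

*Case 2: $\chi_*>\bar\chi=\chi_\infty/(1+\delta)$.* On the diagonal, (14) is nonincreasing in $p$ and in $q$ at fixed $b,\theta$, because $s^2+b^2\le s^2+b$. Passing from $\chi_*$ to $\bar\chi$ increases $p$ and $q$. It changes $b$ and $\theta$ by factors $1+O(\delta)$. So $K(\bar\chi,\bar\chi)\le K_*+O(\delta)$, and we use $a^{\bar\chi}$.

*Case 3: $\chi_*>\bar\chi=\delta^2k^{2/3}$.* Average $a^\chi$ with $\log\chi$ uniform on $[\log(1/\delta),\log(\delta\bar\chi)]$. This interval has length
$$\mathcal L=\tfrac23\log k-O(\log\log k).$$
The limiting test error is the average of $K(\chi_1,\chi_2)$ over two independent draws. Write
$$K=s^2\,\frac{\kappa_1-\kappa_2}{\ell_1-\ell_2}+K_0,$$
where $K_0\ge0$ is the value of (14) at $s=0$. Since $\ell_1,\ell_2\ge\ell_*$ and $\kappa$ is concave, the first term is at most $s^2\kappa'(\ell_*)\le K_*$.

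We now bound $K_0$. Its numerator is
$$\phi b_1(b_2p_1+\theta)\le\phi\psi\,b_1b_2+\phi\nu^2.$$
In the averaging range, $\chi_i\le\delta\chi_\infty$, $b_i\le\delta$ and $b_\infty\le2\delta b_i$. If $\nu>0$, then
$$p_1q_1\ge\big(b_1-b_\infty+\nu^2(\chi_\infty-\chi_1)\big)^2\ge4\nu^2(b_1-b_\infty)(\chi_\infty-\chi_1)\ge\nu^2/\delta .$$
So the term $\phi\nu^2$ contributes $O(\delta)$ to $K_0$.

For the other term, put $x=\psi-1+b_\infty$ and $y=\phi-1+b_\infty$. Both are at least $\nu^2\chi_\infty$, read as $0$ when $\nu=0$. Therefore
$$p_i\ge(1-2\delta)(x+b_i),\qquad q_i\ge(1-2\delta)(y+b_i),\qquad\theta\ge(1-\delta)b_2.$$
Up to a factor $1-O(\delta)$, the denominator of $K_0$ is at least
$$xy+(x+y)(b_1+b_2)+b_1^2+b_1b_2+b_2^2\ \ge\ (1+x)(1+y)(b_1^2+b_1b_2+b_2^2).$$
Since $(1+x)(1+y)\ge\phi\psi$ and $b_i=(1+O(\delta))/\chi_i$, we conclude that
$$K_0\le\frac{1+O(\delta)}{1+2\cosh(\log\chi_1-\log\chi_2)}+O(\delta).$$
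Finally, $\int_{\mathbb R}(1+2\cosh u)^{-1}du=2\pi/(3\sqrt3)$. The average of $K_0$ is therefore at most
$$\frac{2\pi}{3\sqrt3\,\mathcal L}+O(\delta)=\frac{\pi}{\sqrt3\log k}+O\Big(\frac{\log\log k}{\log^2k}\Big).$$
All bounds are uniform over $\mathcal B_L$ and over $\chi_*$. Taking the infimum over $\chi_*$ completes the proof. ∎
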